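# Strong vector equilibria and saddle points under ordinal convexlikeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for strong (Pareto) solutions that use no linear structure in the domain rest on Ky Fan's convexlikeness. This property can be lost under nonlinear increasing rescalings of the criteria, although the solutions do not change. We replace it by an ordinal condition of Irle–Simons type and prove two theorems for countably many bounded criteria that are ordinally concavelike-convexlike. First, the strong vector equilibrium problem on a compact space is solvable if the criteria are upper semicontinuous in the first variable and can be made simultaneously nonnegative against each single test point. Second, a strong saddle point exists on compact spaces if one criterion is upper-lower semicontinuous and all the others are jointly continuous. The latter assumption is sharp: two separately continuous criteria on compact convex sets can satisfy the ordinal condition and have no strong saddle point.

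**Keywords:** vector equilibrium problems, strong cone saddle points, minimax theorems, generalized convexlikeness, order complexes

**AMS Subject Classification:** 49K35; 90C29; 90C47

## 1 Introduction

Let $A$ and $B$ be nonempty sets, $Z$ a vector space ordered by a pointed convex cone $C$, and $\varphi:A\times B\to Z$. The *strong vector equilibrium problem* is to

$$\text{find } \bar a\in A \text{ such that } \varphi(\bar a,b)\notin -C\setminus\{0\}\text{ for all } b\in B. \qquad (VEP)$$

Its game-theoretic companion asks for a *strong $C$-saddle point* of $f:X\times Y\to Z$, that is, a pair $(\bar x,\bar y)$ such that, for all $x\in X$ and $y\in Y$,

$$f(x,\bar y)-f(\bar x,\bar y)\notin C\setminus\{0\},\qquad f(\bar x,y)-f(\bar x,\bar y)\notin -C\setminus\{0\}.$$

These constraints need not define closed sets, so the intersection theorems that yield weak solutions require an extra closedness assumption (see [1]). Gong [7] and Bigi, Capătă and Kassay [3] get around this by scalarization, an idea that goes back to Shapley [15]. They assume concavelikeness and convexlikeness in the sense of Fan [5], or approximate versions of them, and solve the scalar problem given by a strictly positive linear functional. To our knowledge, these are the best available results whose convexity assumptions use no linear structure in the domain.

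Their assumptions are cardinal, while their conclusions are ordinal. Measuring one criterion on a logarithmic scale changes no strong saddle point, but it may destroy Fan's condition. In the scalar theory this mismatch was removed long ago. After König [12], arithmetic means were replaced by general ones in the work of Geraghty and Lin [6], Irle [10], Kindler [11] and Simons [16]; see [2] for recent scalar results. These theorems do not carry over to strong solutions by the usual methods. Weighted sums of such criteria need not inherit the assumptions, and there is no convex domain on which to apply a fixed point theorem.

This paper supplies an ordinal theory for countably many bounded criteria. Section 2 introduces ordinal convexlikeness and derives from it two substitutes for convex combinations. In Section 3 we solve $(VEP)$ on a compact space under this condition, assuming upper semicontinuity in $a$ and that $\varphi(\cdot,b)$ can be made nonnegative for each single $b$. Section 4 gives strong saddle points on compact spaces when one criterion is upper-lower semicontinuous and the others are jointly continuous.

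Section 5 shows that two exceptional criteria cannot be allowed, even if both are separately continuous. Thus the scalar theorems of Simons [16] and Sion [17] have no literal counterpart for strong saddle points.

Several ideas are adapted from elsewhere. The coordinatewise construction in Lemma 2.2 is in the spirit of Peleg's study of efficient sets [13]. Contractible sets replace convex hulls as in Horvath [9]. Enlarging $-C\setminus\{0\}$ to an open set follows Henig [8]. Treating a discontinuous payoff level as a separate variable is suggested by Reny [14].

## 2 Preliminaries

All sets of alternatives are nonempty. Unless stated otherwise, $I$ is a finite or countable set of criteria, $Z=\mathbb R^I$ and $C=\mathbb R^I_+$. We write $\Delta_n$ for the standard simplex of $\mathbb R^n$ and put $\operatorname{supp}s=\{k: s_k>0\}$. For $g:\Delta_n\to\mathbb R$ let

$$\operatorname{osc}g=\sup_{s\in\Delta_n}\ \limsup_{s'\to s}|g(s')-g(s)|.$$

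Given a bounded function $h:J\times B\to\mathbb R$, we put $\|h\|=\sup|h|$ and regard $h_b=h(\cdot,b)$ as an element of $\ell_\infty(J)$. Operations and inequalities in $\ell_\infty(J)$ are pointwise, and $u\ll v$ means $\inf(v-u)>0$.

**Definition 2.1** *A bounded function $h:J\times B\to\mathbb R$ is ordinally convexlike on $B$ if there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, with the following property. For all $b_1,b_2\in B$ and $\eta>0$ there is $b\in B$ such that*

$$h_b\le \max\{h_{b_1},h_{b_2}\}-\omega(|h_{b_1}-h_{b_2}|)+\eta. \tag{1}$$

*It is ordinally concavelike if $-h$ is ordinally convexlike.*

**Definition 2.2** *Let $\varphi:A\times B\to\mathbb R^I$ have bounded components. It is ordinally convexlike on $B$ if, for every finite $I_0\subseteq I$, the function $((a,i),b)\mapsto\varphi_i(a,b)$ has this property with $J=A\times I_0$. Ordinal concavelikeness on $A$ is defined likewise. If both hold, $\varphi$ is ordinally concavelike-convexlike.*

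Replacing $\omega(t)$ by $\inf_{s\ge0}\{\omega(s)+(t-s)^+/2\}$, we may and do assume that $\omega$ is $1/2$-Lipschitz. Apart from the tolerance $\eta$, condition (1) is a slight strengthening of Simons' upward condition [16]: one point $b$ must serve for all sizes of $|h_{b_1}-h_{b_2}|$.

**Remark 2.1** Convexlike and subconvexlike functions satisfy (1) with $\omega(t)=t/2$. More generally, (1) holds if one can always achieve $h_b\le M(h_{b_1},h_{b_2})+\eta$, where $M$ is continuous, $M\le\max$, and $M<\max$ off the diagonal. This follows by compactness on the bounded range of $h$. In particular, Definition 2.2 is invariant when each criterion is composed with its own continuous strictly increasing function.

The definition also covers quotients $N_i/D_i$, where each $N_i$ is bounded, each $D_i$ lies between two positive constants, and $(N,D,-D)$ is concavelike-convexlike in Fan's sense. Indeed, a quotient of two averages is an average of the two quotients, with weights bounded away from zero.

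For the rest of this section, $h$ is bounded and ordinally convexlike on $B$, and $O$ denotes the open set

$$O=\{\psi\in\ell_\infty(J): h_b\ll\psi\text{ for some } b\in B\}.$$

The first lemma provides arbitrarily small steps from one point towards another.

**Lemma 2.1** *For all $R\ge0$ and $\eta>0$ there is $T:\mathbb R^2\to\mathbb R$ such that:*

*(i) $T$ is nondecreasing in both variables, $T(0,0)=0$, and $T(\alpha+t,\beta+t)=T(\alpha,\beta)+t$;*

*(ii) $T(0,R)\le\eta$, and $T(0,-t)<0$ for all $t>0$;*

*(iii) for all $b_1,b_2\in B$ and $\varepsilon>0$ there is $b\in B$ with $h_b\le T(h_{b_1},h_{b_2})+\varepsilon$.*

*In particular, $T(\psi,\psi')\in O$ whenever $\psi,\psi'\in O$.*

**Proof.** The function $M(\alpha,\beta)=\max\{\alpha,\beta\}-\omega(|\alpha-\beta|)$ satisfies (i) and (iii). By induction, so do the functions

$$T_0(\alpha,\beta)=\beta,\qquad T_{n+1}(\alpha,\beta)=M(\alpha,T_n(\alpha,\beta)).$$

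Since $M(0,-t)=-\omega(t)$, we have $T_n(0,-t)<0$ for $t>0$. The numbers $d_n=T_n(0,R)$ satisfy $d_{n+1}=d_n-\omega(d_n)$, so they decrease to zero. Take $T=T_n$ with $n$ large. The last assertion follows from (i) and (iii). □

The next lemma produces mixtures that are almost continuous in finitely many prescribed coordinates.

**Lemma 2.2** *Let $b_1,\dots,b_n\in B$, let $J_0\subseteq J$ be finite and let $\varepsilon>0$. There is a map $b:\Delta_n\to B$ such that*

$$h_{b(s)}\le\max_{k\in\operatorname{supp}s}h_{b_k}+\varepsilon\quad(s\in\Delta_n),\qquad \operatorname{osc}h(j,b(\cdot))\le\varepsilon\quad(j\in J_0).$$

**Proof.** For $j\in J$ and $\psi\in O$ put $m_j(\psi)=\inf\{h(j,b):h_b\ll\psi\}$. This function is upper semicontinuous, because the relation $h_b\ll\psi$ survives small perturbations of $\psi$.

To prove lower semicontinuity, fix $\psi\in O$, $\eta>0$, and $t>0$ with $\psi-t\in O$. Take $T$ from Lemma 2.1 with $R=\|\psi\|+\|h\|$, and let $\kappa=-T(0,-t)>0$. Suppose that $\|\psi'-\psi\|\le\kappa$ and $h_b\ll\psi'$. Choose $\eta'\in(0,\eta)$ with $u=h_b+\eta'\le\psi'$. Then $v=T(u,\psi-t)$ belongs to $O$, and

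$$v\le T(\psi+\kappa,\psi+\kappa-t)=\psi,\qquad v\le u+T(0,R)\le h_b+2\eta.$$

Hence $m_j(\psi)\le h(j,b)+2\eta$. Taking the infimum over $b$ gives $m_j(\psi)\le m_j(\psi')+2\eta$. Thus $m_j$ is continuous.

Let $\pi_j\psi$ be obtained from $\psi$ by replacing $\psi(j)$ with $\min\{\psi(j),m_j(\psi)+\varepsilon\}$. Then $\pi_j:O\to O$ is continuous and $\pi_j\psi\le\psi$. Moreover, $h_b\ll\pi_j\psi$ implies $h(j,b)\ge(\pi_j\psi)(j)-\varepsilon$. If $\pi$ is the composition of the maps $\pi_j$, $j\in J_0$, it follows that

$$h_b\ll\pi\psi\quad\Longrightarrow\quad 0\le(\pi\psi)(j)-h(j,b)\le\varepsilon\quad(j\in J_0). \tag{2}$$

Now consider the continuous map

$$\psi_s=\varepsilon+\max_{1\le k\le n}\Big(h_{b_k}-2n\|h\|\big(\max_l s_l-s_k\big)\Big).$$

An index of largest weight shows that $\psi_s\in O$. Terms with $s_k=0$ are at most $-\|h\|$, so $\psi_s\le\max_{k\in\operatorname{supp}s}h_{b_k}+\varepsilon$. Choose any $b(s)$ with $h_{b(s)}\ll\pi\psi_s$. The oscillation bound follows from (2). □

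To control all coordinates at once, we allow jumps between comparable functions. The *order complex* $|P|$ of a partially ordered set $P$ has the finite chains of $P$ as its simplices.

We use the carrier lemma [4, Lemma 10.1]. Let subspaces $D(\tau)$ of a topological space be assigned to the simplices of a finite complex, with $D(\tau)\subseteq D(\tau')$ when $\tau\subseteq\tau'$. A continuous map is *carried by* $D$ if it sends each $\tau$ into $D(\tau)$. Such a map exists if each $D(\tau)$ is $(\dim\tau-1)$-connected, where $(-1)$-connected means nonempty. Any two such maps are homotopic if each $D(\tau)$ is contractible.

**Lemma 2.3** *Order $P=\{h_b+t:b\in B,\ t>0\}$ pointwise. For all $b_1,\dots,b_n\in B$ and $\varepsilon>0$ there are a finite set $Q\subseteq P$ and a continuous map $\beta:\Delta_n\to|Q|$ such that*

$$q\le\max_{k\in\operatorname{supp}s}h_{b_k}+\varepsilon\quad\text{for all } s\in\Delta_n,\ q\in\operatorname{supp}\beta(s).$$

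**Proof.** For $\psi\in O$ let $P(\psi)=\{p\in P:p\ll\psi\}$. We show by induction on $d$ that all the complexes $|P(\psi)|$ are $d$-connected. They are nonempty, which is the case $d=-1$.

Assume the claim for $d-1$, and let $\alpha:S^d\to|P(\psi)|$ be continuous. Its image lies in a finite subcomplex, hence in $|P(\psi-\eta)|$ for some $\eta>0$. Fix $p_*\in P(\psi-\eta)$. Take $T$ from Lemma 2.1 for this $\eta$ and $R=\|p_*\|+\|h\|$, and put $Su=T(u,p_*)$. The map $S$ is order preserving, and

$$Sp\in O,\qquad Sp\le p+\eta\qquad(p\in P).$$

Define $\psi_0=\psi-\eta$ and $\psi_{N+1}=S\psi_N$. Then $p_*\le\psi_{N+1}\le\psi_N$. Since $S(p_*+t)=p_*+t+T(0,-t)$, the sequence $\psi_N$ converges uniformly to $p_*$.

We claim that any map $\gamma:S^d\to|P(\psi_N)|$ is homotopic in $|P(\psi)|$ to a map into $|P(\psi_{N+1})|$. By simplicial approximation, we may assume that $\gamma$ is simplicial. For a simplex $\tau$ of the sphere, let $p_\tau$ be the largest vertex of $\gamma(\tau)$. The induction hypothesis gives a map $\gamma'$ carried by

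$$\tau\mapsto|P(Sp_\tau)|\subseteq|P(\psi_{N+1})|.$$

Both $\gamma$ and $\gamma'$ are carried by $\tau\mapsto|\{p\in P:p\le p_\tau+\eta\}|$. These complexes lie in $|P(\psi)|$. They are cones, because $p_\tau+\eta\in P$. Hence $\gamma$ and $\gamma'$ are homotopic, as claimed.

For large $N$, the complex $|P(\psi_N)|$ lies in the cone $|\{p\in P:p\le p_*+\eta\}|\subseteq|P(\psi)|$. Thus $\alpha$ is null-homotopic, and the induction is complete.

Finally, assign to each face $\sigma$ of $\Delta_n$ the complex $|P(\max_{k\in\sigma}h_{b_k}+\varepsilon)|$. The carrier lemma yields $\beta$, whose compact image involves only finitely many vertices. □

## 3 Ordinal conditions for strong solutions

We first show that the absence of strong solutions can be detected with finitely many test points and a positive margin. This takes the place of the finite subcover assumption in Theorem 3.1 of [3]. With Section 4 in view, we allow several bifunctions.

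**Proposition 3.1** *Let $A$ be a compact topological space. For $p$ in a finite index set, let $\varphi^p:A\times B^p\to\mathbb R^I$ be ordinally convexlike on $B^p$, with bounded components that are upper semicontinuous on $A$. Suppose that for each $a\in A$ there are $p$ and $b\in B^p$ with $\varphi^p(a,b)\in-C\setminus\{0\}$.*

*Then there are $\delta>0$, finite sets $I_0\subseteq I$ and $B_0^p\subseteq B^p$, and points $b_1^p,\dots,b_n^p\in B^p_0$ with the following property. Whenever a map $a:\Delta_n\to A$ satisfies*

$$\operatorname{osc}\varphi_i^p(a(\cdot),b)\le\delta\quad\text{for all } p,\ i\in I_0,\ b\in B_0^p, \tag{3}$$

*there are $s\in\Delta_n$, $p$ and $i\in I_0$ such that*

$$\max_{k\in\operatorname{supp}s}\varphi_i^p(a(s),b_k^p)<-\delta. \tag{4}$$

**Proof.** *Step 1: combining objections.* Enumerate $I\times\{1,1/2,1/3,\dots\}$ as $(i_\nu,\gamma_\nu)$, $\nu\ge1$, and put $I_\nu=\{i_1,\dots,i_\nu\}$. In this step $p$ is fixed and omitted. Let $T_\nu$ be given by Lemma 2.1 for $J=A\times I_\nu$, $R=2\|\varphi_{i_\nu}\|$ and $\eta=\gamma_\nu/2$. Define positive numbers by

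$$\delta_0=1,\qquad \delta_\nu=\min\{\delta_{\nu-1},\ \gamma_\nu/4,\ -T_\nu(0,-\delta_{\nu-1})/3\}.$$

Call $b$ a *$\nu$-objection* to $a$ if

$$\theta_{\nu,b}(a):=\max\Big\{\varphi_{i_\nu}(a,b)+\gamma_\nu,\ \max_{i\in I_\nu}\varphi_i(a,b)-\delta_\nu\Big\}<0.$$

Given $\nu_1<\dots<\nu_l$ and $w_1,\dots,w_l\in B$, we claim that there is $w\in B$ with the following property: for every $a$ to which each $w_j$ is a $\nu_j$-objection,

$$\varphi_{i_{\nu_j}}(a,w)\le-\delta_{\nu_l}\qquad(j=1,\dots,l). \tag{5}$$

For $l=1$ take $w=w_1$. For $l>1$, let $w'$ serve for the first $l-1$ points, and put $\nu=\nu_l$. Choose $w$ such that

$$\varphi_i(a,w)\le T_\nu\big(\varphi_i(a,w_l),\varphi_i(a,w')\big)+\delta_\nu\qquad(a\in A,\ i\in I_\nu).$$

Let $a$ be as in the claim. For $i=i_\nu$, the right-hand side is at most $-\gamma_\nu+\gamma_\nu/2+\delta_\nu\le-\delta_\nu$. For $i=i_{\nu_j}$ with $j<l$, it is at most

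$$T_\nu(\delta_\nu,-\delta_{\nu-1})+\delta_\nu\le T_\nu(0,-\delta_{\nu-1})+2\delta_\nu\le-\delta_\nu.$$

This proves (5).

*Step 2: finite data.* For a triple $e=(p,\nu,b)$ write $\theta_e=\theta^p_{\nu,b}$. These functions are upper semicontinuous, and by assumption the sets $\{\theta_e<0\}$ cover $A$. Hence there are a finite set $E$ of triples and $c>0$ such that $\min_{e\in E}\theta_e\le-2c$ on $A$.

List the subsets of $E$ as $E_1,\dots,E_n$. For each $k$ and $p$, keep one triple $(p,\nu,b)\in E_k$ for every $\nu$ that occurs with $p$ in $E_k$. Let $b_k^p$ be the point that Step 1 associates with these triples, or any point if there are none.

Choose $\delta>0$ smaller than $c$ and than all the numbers $\delta_\nu^p$ with $(p,\nu,b)\in E$. Let $I_0$ and $B_0^p$ contain all the criteria and points that enter the functions $\theta_e$, $e\in E$, as well as the points $b_k^p$.

*Step 3: a fixed point.* Let $a(\cdot)$ satisfy (3), so that $\operatorname{osc}\theta_e(a(\cdot))<c$ for $e\in E$. Put

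$$E(s)=\{e\in E:\theta_e(a(s))<-c\},\qquad F_k=\operatorname{cl}\{s:E(s)=E_k\}.$$

The closed sets $F_k$ cover $\Delta_n$. Apply Kakutani's theorem to the map that sends $s$ to the face spanned by $\{k:s\in F_k\}$. We obtain $s$ such that $s\in F_k$ for all $k\in\operatorname{supp}s$.

Choose $e=(p,\nu,b)\in E$ with $\theta_e(a(s))\le-2c$, and let $k\in\operatorname{supp}s$. There is $s'$ with $E(s')=E_k$ and

$$|\theta_{e'}(a(s'))-\theta_{e'}(a(s))|<c\qquad(e'\in E).$$

It follows that $e\in E_k$, and that $\theta_{e'}(a(s))<0$ for all $e'\in E_k$. By (5), $\varphi^p_{i_\nu}(a(s),b_k^p)<-\delta$. Since $p$ and $\nu$ do not depend on $k$, this is (4). □

**Theorem 3.1** *Let $A$ be a compact topological space, $B$ a set and $I$ at most countable. Assume that $\varphi:A\times B\to\mathbb R^I$ has bounded components and that:*

*(i) $\varphi_i(\cdot,b)$ is upper semicontinuous for all $i\in I$ and $b\in B$;*

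*(ii) $\varphi$ is ordinally concavelike-convexlike;*

*(iii) $\sup_{a\in A}\min_{i\in I_0}\varphi_i(a,b)\ge0$ for every $b\in B$ and every nonempty finite $I_0\subseteq I$.*

*Then $(VEP)$ has a solution for $C=\mathbb R_+^I$.*

**Proof.** Suppose not. Apply Proposition 3.1 to the single bifunction $\varphi$, obtaining $\delta,I_0,B_0$ and $b_1,\dots,b_n$. Put $\varepsilon=\delta/3$.

Lemma 2.3, with $J=A\times I_0$, gives $Q$ and $\beta$. Each $q\in Q$ has the form $q(a,i)=\varphi_i(a,b)+t$ with $t>0$. By (iii), there is $a_q\in A$ with $q(a_q,i)\ge0$ for all $i\in I_0$.

Apply Lemma 2.2 to $-\varphi$ and the points $a_q$, with $J=B\times I_0$ and $J_0=B_0\times I_0$. Composing the resulting map with $\beta$, we get a map $a:\Delta_n\to A$ that satisfies (3) and

$$\varphi_i(a(s),b)\ge\min_{q'\in\operatorname{supp}\beta(s)}\varphi_i(a_{q'},b)-\varepsilon\qquad(b\in B,\ i\in I_0). \tag{6}$$

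Take $s$ and $i$ as in (4), and let $q$ be the largest element of the chain $\operatorname{supp}\beta(s)$. For every $q'$ in this chain, $q(a_{q'},i)\ge q'(a_{q'},i)\ge0$. Hence (6) gives $q(a(s),i)\ge-\varepsilon$. On the other hand, Lemma 2.3 and (4) give

$$q(a(s),i)\le\max_{k\in\operatorname{supp}s}\varphi_i(a(s),b_k)+\varepsilon<-2\varepsilon,$$

a contradiction. □

Condition (iii) holds automatically if $A=B$ and $\varphi(a,a)\in C$ for all $a$.

Other cones are reached through families of criteria. For a pointed convex cone $C$ in any vector space $Z$, call $u:Z\to\mathbb R^I$ *strictly increasing* if $z'-z\in C\setminus\{0\}$ implies $u(z')-u(z)\in\mathbb R^I_+\setminus\{0\}$.

**Corollary 3.1** *Let $\varphi:A\times B\to Z$, and let $u$ be strictly increasing with $u(0)=0$. If $u\circ\varphi$ satisfies the assumptions of Theorem 3.1, then $(VEP)$ has a solution.*

**Proof.** The map $u$ sends $-C\setminus\{0\}$ into $-\mathbb R_+^I\setminus\{0\}$. □

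Taking for $u$ a single strictly positive functional $e^*$, we recover Theorems 3.2 and 3.3 of [3], and thereby Theorem 3.2 of [7], whenever $e^*\circ\varphi$ is bounded. No metrizability is needed.

**Example 3.1** Let $A=B=[0,1]$ and $\varphi(a,b)=(\chi(b-a),\chi(a-b))$.

If $\chi(t)=t$ for $t\le0$ and $\chi(t)=t^2$ for $t\ge0$, Theorem 3.1 applies by Remark 2.1. Yet no scalarization with strictly positive weights has a solution, since the weighted sum is negative for $b\ne a$ close to $a$.

If instead $\chi(t)=\min\{t,0\}$, both criteria are continuous and monotone in each variable, but $(VEP)$ has no solution. So $\omega\equiv0$ cannot be allowed in (1).

**Example 3.2** Countability cannot be dropped either. Let $I$ be uncountable and $A=\{a\in[0,1]^I:\sum_j a_j\le1\}$, with the product topology. Let $B$ consist of the finitely supported elements of $[0,1]^I$, and put $\varphi_i(a,b)=\sum_j a_jb_j-b_i$. Conditions (i) and (ii) are clear. For (iii), take the unit vector at a largest coordinate of $b$. However, every $a\in A$ has a zero coordinate $j$, and the unit vector $e_j$ gives $\varphi(a,e_j)=-e_j$.

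## 4 Strong vector saddle points

In [3] saddle points are obtained from $(VEP)$ for the difference $f(x,v)-f(u,y)$. Taking such differences need not preserve ordinal convexlikeness. We therefore keep the two players apart and return to Proposition 3.1.

**Theorem 4.1** *Let $X$ and $Y$ be compact topological spaces, and let $I$ be at most countable with $1\in I$. Assume that $f:X\times Y\to\mathbb R^I$ has the following properties:*

*(i) $f_1$ is bounded, upper semicontinuous in $x$ and lower semicontinuous in $y$;*

*(ii) $f_i$ is jointly continuous for every $i\ne1$;*

*(iii) $f$ is ordinally concavelike-convexlike.*

*Then $f$ has a strong $\mathbb R^I_+$-saddle point.*

**Proof.** Suppose not. Let $A=X\times Y\times[-\|f_1\|,\|f_1\|]$. For $a=(x,y,\rho)$ put $r_1(a)=\rho$ and $r_i(a)=f_i(x,y)$ for $i\ne1$. Define

$$\varphi^1(a,u)=r(a)-f(u,y)\quad(u\in X),\qquad \varphi^2(a,v)=f(x,v)-r(a)\quad(v\in Y).$$

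These bifunctions are ordinally convexlike in $u$ and $v$, respectively. Their components are bounded and upper semicontinuous in $a$.

If $\rho<f_1(x,y)$, then $\varphi^1(a,x)\in-C\setminus\{0\}$. If $\rho>f_1(x,y)$, then $\varphi^2(a,y)\in-C\setminus\{0\}$. If $\rho=f_1(x,y)$, then $\varphi^1(a,\cdot)$ or $\varphi^2(a,\cdot)$ takes a value in $-C\setminus\{0\}$, because $(x,y)$ is not a strong saddle point.

Thus Proposition 3.1 gives $\delta$, finite sets $I_0,X_0,Y_0$, and points $u_k\in X_0$, $v_k\in Y_0$ for $k=1,\dots,n$. Its conclusion persists when the finite sets are enlarged, so we assume $1\in I_0$. Put $\varepsilon=\delta/7$.

For $i\ne1$, the maps $x\mapsto f_i(x,\cdot)$ and $y\mapsto f_i(\cdot,y)$ are continuous for the uniform norm. Hence we may enlarge $Y_0$ so that every $y\in Y$ has some $v\in Y_0$ with

$$\|f_i(\cdot,y)-f_i(\cdot,v)\|\le\varepsilon\qquad(i\in I_0\setminus\{1\}).$$

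We enlarge $X_0$ in the same way.

Lemma 2.2 gives maps $x:\Delta_n\to X$ and $y:\Delta_n\to Y$ with two properties. First, the functions $f_i(x(\cdot),v)$ and $f_i(u,y(\cdot))$ have oscillation at most $\varepsilon$ for $i\in I_0$, $u\in X_0$ and $v\in Y_0$. Second, the functions

$$L_i(s)=\min_{k\in\operatorname{supp}s}f_i(u_k,y(s)),\qquad U_i(s)=\max_{k\in\operatorname{supp}s}f_i(x(s),v_k)$$

satisfy

$$L_i(s)-\varepsilon\le f_i(x(s),y(s))\le U_i(s)+\varepsilon\qquad(i\in I_0). \tag{7}$$

For $i\in I_0\setminus\{1\}$, the choice of $Y_0$ yields

$$\limsup_{s'\to s}\|f_i(x(s'),\cdot)-f_i(x(s),\cdot)\|\le3\varepsilon.$$

The same estimate holds in the other variable, so

$$\operatorname{osc}f_i(x(\cdot),y(\cdot))\le6\varepsilon\qquad(i\in I_0\setminus\{1\}). \tag{8}$$

It remains to choose the level $\rho$. If $s'$ is close enough to $s$, then $\operatorname{supp}s'\supseteq\operatorname{supp}s$, and therefore

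$$L_1(s')\le L_1(s)+2\varepsilon,\qquad U_1(s')\ge U_1(s)-2\varepsilon.$$

By (7), the number $f_1(x(s),y(s))$ lies in $[L_1(s')-3\varepsilon,\,U_1(s')+3\varepsilon]$ for all such $s'$. Gluing these constants with a partition of unity, we get a continuous function $\rho$ with

$$|\rho|\le\|f_1\|,\qquad L_1-3\varepsilon\le\rho\le U_1+3\varepsilon. \tag{9}$$

By (8), the map $a(s)=(x(s),y(s),\rho(s))$ satisfies (3). But (7) and (9) show that, for all $s$ and all $i\in I_0$,

$$\max_{k\in\operatorname{supp}s}\varphi^1_i(a(s),u_k)=r_i(a(s))-L_i(s)\ge-3\varepsilon,$$

$$\max_{k\in\operatorname{supp}s}\varphi^2_i(a(s),v_k)=U_i(s)-r_i(a(s))\ge-3\varepsilon.$$

This contradicts (4). □

**Corollary 4.1** *Let $C$ be a pointed convex cone in a vector space $Z$, and let $f:X\times Y\to Z$. If $u\circ f$ satisfies the assumptions of Theorem 4.1 for some strictly increasing $u:Z\to\mathbb R^I$, then $f$ has a strong $C$-saddle point.*

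**Proof.** Every strong saddle point of $u\circ f$ is one of $f$. □

With $u=e^*$, this contains Theorem 4.1 of [3] whenever $e^*\circ f$ is bounded. On metrizable spaces, the number of continuous criteria can be arbitrary.

**Corollary 4.2** *Let $X$ and $Y$ be compact metrizable spaces and $I$ any nonempty set. If $f:X\times Y\to\mathbb R^I$ has jointly continuous components and is ordinally concavelike-convexlike, then it has a strong $\mathbb R^I_+$-saddle point.*

**Proof.** The sets $\{(w,w'):f_i(w)\ne f_i(w')\}$ are open in the second countable space $(X\times Y)^2$. Hence countably many of them have the same union as all of them. A strong saddle point for the corresponding criteria is a strong saddle point of $f$. □

## 5 Separately continuous criteria

Under Fan's convexlikeness, semicontinuity in each variable suffices for any finite number of criteria [3]. In the ordinal setting it suffices for one criterion, by Theorem 4.1. We now show that even separate continuity does not suffice for two.

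We first build a game that forces both players to use the same weights. Let $U$ be the closed unit ball of $L^2(0,1)$ with its weak topology, and put

$$H(\xi,\eta)=\int_0^1\xi(t)\big(t\eta(t)+1-t^2\big)\,dt\qquad(\xi,\eta\in U).$$

Let $S=(U\times U)^{\mathbb N}$, with elements $\sigma=(\sigma_n',\sigma_n'')_{n\ge1}$, and let $(c_n)$ be dense in $(0,1)$. Define $\Gamma:S\times S\to\mathbb R^2$ by

$$\Gamma(\sigma,\tau)=\sum_{n\ge1}2^{-n-3}\big[H(\sigma_n',\tau_n'')-H(\tau_n',\sigma_n'')\big]\,(1-c_n,\,-c_n).$$

The set $S$ is compact, convex and metrizable. The map $\Gamma$ is biaffine, separately continuous and skew-symmetric. Since $|H|\le2$, we have $|\Gamma_i|\le1/2$.

**Lemma 5.1** *Let $\lambda,\mu\in\Delta_2$. If $\sigma$ maximizes $\lambda\cdot\Gamma(\cdot,\tau)$ and $\tau$ minimizes $\mu\cdot\Gamma(\sigma,\cdot)$, then $\lambda=\mu$ and $\lambda\cdot\Gamma(\sigma,\tau)=0$.*

**Proof.** Suppose $\lambda\ne\mu$, and choose $c_n$ strictly between $\lambda_1$ and $\mu_1$. Note that $\lambda\cdot(1-c_n,-c_n)=\lambda_1-c_n$. Put $\xi=\operatorname{sgn}(\lambda_1-c_n)\,\sigma_n'$ and $\eta=\tau_n''$. Then $\xi$ maximizes $H(\cdot,\eta)$ and $\eta$ maximizes $H(\xi,\cdot)$ on $U$.

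The function $t\eta+1-t^2$ is not zero, because $(1-t^2)/t\notin L^2(0,1)$. Hence $\|\xi\|=1$ and $\alpha\xi=t\eta+1-t^2$ for some $\alpha>0$. Also $\eta=\kappa t\xi$, where $\kappa=1/\|t\xi\|>1$. Therefore

$$(\alpha-\kappa t^2)\,\xi(t)=1-t^2\quad\text{almost everywhere}.$$

If $\alpha<\kappa$, then $\xi$ has a pole in $(0,1)$ and is not square integrable. If $\alpha\ge\kappa$, then $|\xi|\le1/\kappa<1$, contrary to $\|\xi\|=1$.

Thus $\lambda=\mu$. Comparison with $\Gamma(\tau,\tau)=\Gamma(\sigma,\sigma)=0$ gives $\lambda\cdot\Gamma(\sigma,\tau)=0$. □

**Theorem 5.1** *There are a metrizable compact convex subset $X$ of a locally convex space and a bounded function $f:X\times X\to\mathbb R^2$ such that:*

*(i) $f$ is separately continuous;*

*(ii) $f$ is ordinally concavelike-convexlike, and each component is semistrictly quasiconcave in $x$ and semistrictly quasiconvex in $y$;*

*(iii) $f$ has no strong $\mathbb R^2_+$-saddle point.*

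**Proof.** Let

$$X=\{k(1,p,\sigma):0\le k\le1,\ 0\le p\le1/2,\ \sigma\in S\}.$$

For $x=k(1,p,\sigma)$ and $y=l(1,q,\tau)$ define

$$\begin{aligned}
g_1&=kl\big(1+l+\Gamma_1(\sigma,\tau)\big)-3kp-lq, &\qquad f_1&=\max\{g_1,\,lg_1\},\\
g_2&=kl\big(-1-k+\Gamma_2(\sigma,\tau)\big)+kp+3lq, &\qquad f_2&=\min\{g_2,\,kg_2\}.
\end{aligned}$$

The map $kl\,\Gamma(\sigma,\tau)$ is well defined, biaffine and separately continuous on $X\times X$. Hence (i) holds, and $g=(g_1,g_2)$ is concave in $x$ and convex in $y$.

If we interchange the players and the criteria and change the sign, the only effect on these formulas is to interchange $\Gamma_1$ and $\Gamma_2$. This preserves Lemma 5.1 and the other properties of $\Gamma$, so we may argue by symmetry.

*Proof of (ii).* We have $f_1=\Theta(g_1,l)$, where $\Theta(z,l)=\max\{z,lz\}$. The pair $(g_1,l)$ lies in the compact convex set

$$K=\{(z,l):0\le l\le1,\ -2\le z\le3l\}.$$

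At an interior point of a segment of $K$, the value of $\Theta$ is at most the larger endpoint value $c$, and it is smaller if the endpoint values differ. For $c>0$ this holds because $\Theta-c$ has the sign of $z-c$. For $c\le0$ it holds because $\Theta=-l|z|$ on the segment and $\sqrt{l|z|}$ is concave there.

For fixed $l$, the function $\Theta(\cdot,l)$ is strictly increasing if $l>0$, and it vanishes on the corresponding section of $K$ if $l=0$. So, along segments with constant $l$, it is at least the smaller endpoint value, with the same strictness.

By compactness of $K$, both gaps at midpoints are bounded below by a function $\omega$ as in Definition 2.1. Since $\Theta$ is nondecreasing in $z$ and $g_1$ is concave-convex, $f_1$ has the properties in (ii), with the midpoint as the point required in (1). By symmetry, the same midpoints serve for $f_2$.

*Proof of (iii).* Suppose that $(x,y)$ is a strong saddle point, with value $r$.

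If $l=0$, then $f(x',y)=(0,k'^2p')$ for all $x'=k'(1,p',\sigma')$. This forces $k=1$, $p=1/2$ and $r=(0,1/2)$. But any $y'$ with $l'=1/2$ and $q'=0$ gives $g_1(x,y')\le-1/2$ and $g_2(x,y')\le-1/4$. Both components of $f(x,y')$ are then negative, a contradiction. The case $k=0$ is symmetric. Hence $k,l>0$.

On the convex set $(X\setminus\{0\})^2$ define

$$G_1=g_1-r_1^++r_1^-/l,\qquad G_2=g_2+r_2^--r_2^+/k,$$

where $t^\pm=\max\{\pm t,0\}$. Each $G_i$ is concave-convex and has the same sign as $f_i-r_i$. By separation in $\mathbb R^2$, there are $\lambda,\mu\in\Delta_2$ such that $x$ maximizes $\lambda\cdot G(\cdot,y)$ and $y$ minimizes $\mu\cdot G(x,\cdot)$.

Varying only $\sigma$ and $\tau$, Lemma 5.1 gives $\lambda=\mu$ and $\lambda\cdot\Gamma(\sigma,\tau)=0$. Keeping $\sigma$ and $\tau$ fixed, we see that $(k,p)$ maximizes and $(l,q)$ minimizes

$$\Phi=\lambda_1kl(1+l)-\lambda_2kl(1+k)+(1-4\lambda_1)kp+(3-4\lambda_1)lq+\frac{\lambda_1r_1^-}{l}-\frac{\lambda_2r_2^+}{k}.$$

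Since $k$ and $l$ can be decreased, $\partial_k\Phi\ge0$ and $\partial_l\Phi\le0$. By symmetry we may assume $\lambda_1\ge1/2$, and then $p=0$.

If $\lambda_1<3/4$, then also $q=0$. Thus $g_1>0>g_2$, and so $r_1^-=r_2^+=0$. The two derivative conditions become

$$\lambda_1(1+l)\ge\lambda_2(1+2k),\qquad\lambda_1(1+2l)\le\lambda_2(1+k).$$

They imply $\lambda_1l+\lambda_2k\le0$, which is false.

If $\lambda_1\ge3/4$, then $\partial_k\Phi\ge l\big(\lambda_1(1+l)-3\lambda_2\big)>0$, so $k=1$. Consequently $g_1=l(1+l+\Gamma_1-q)\ge l^2>0$, and $r_1^-=0$. But now

$$\partial_l\Phi=\lambda_1(1+2l)-2\lambda_2+(3-4\lambda_1)q\ge2\lambda_1l+\lambda_1-\tfrac12>0,$$

again a contradiction. □

Each component of this $f$ has a saddle point by Theorem 4.1, so $f$ has weak saddle points. Nevertheless, $u\circ f$ has no saddle point for any strictly increasing $u:\mathbb R^2\to\mathbb R$. In general, therefore, no scalarization, linear or not, reduces the ordinal vector problem to a scalar minimax theorem.

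## References

[1] Q.H. Ansari, W. Oettli, and D. Schläger, *A generalization of vectorial equilibria*, Math. Methods Oper. Res. 46 (1997) pp. 147-152.

[2] M. Bachir, *Some new minimax theorems for generalized convexity*, arXiv:2406.16290, 2024.

[3] G. Bigi, A. Capătă, and G. Kassay, *Existence results for strong vector equilibrium problems and their applications*, Technical Report TR-10-22, Dipartimento di Informatica, Università di Pisa, 2010.

[4] A. Björner, *Topological methods*, in *Handbook of Combinatorics*, R. Graham, M. Grötschel, and L. Lovász, eds., Elsevier, Amsterdam, 1995, pp. 1819-1872.

[5] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) pp. 42-47.

[6] M.A. Geraghty and B.-L. Lin, *Minimax theorems without linear structure*, Linear Multilinear Algebra 17 (1985) pp. 171-180.

[7] X.H. Gong, *Efficiency and Henig efficiency for vector equilibrium problems*, J. Optim. Theory Appl. 108 (2001) pp. 139-154.

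[8] M.I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. 36 (1982) pp. 387-407.

[9] C.D. Horvath, *Contractibility and generalized convexity*, J. Math. Anal. Appl. 156 (1991) pp. 341-357.

[10] A. Irle, *A general minimax theorem*, Z. Oper. Res. 29 (1985) pp. 229-247.

[11] J. Kindler, *On a minimax theorem of Terkelsen's*, Arch. Math. 55 (1990) pp. 573-583.

[12] H. König, *Über das von Neumannsche Minimax-Theorem*, Arch. Math. 19 (1968) pp. 482-487.

[13] B. Peleg, *Topological properties of the efficient point set*, Proc. Amer. Math. Soc. 35 (1972) pp. 531-536.

[14] P.J. Reny, *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica 67 (1999) pp. 1029-1056.

[15] L.S. Shapley, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart. 6 (1959) pp. 57-61.

[16] S. Simons, *An upward-downward minimax theorem*, Arch. Math. 55 (1990) pp. 275-279.

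[17] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958) pp. 171-176.
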